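# COMPARISON OF SOLUTIONS ON STRATIFIED DOMAINS: A SHORT PROOF AND A COUNTEREXAMPLE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Bressan and Hong that, on a stratified domain, a lower solution of the Hamilton-Jacobi equation with Hölder exponent 1/2 and suitable growth lies below the value function. The proof uses Baire's theorem and one sup-convolution, with no induction on the strata. It gives the theorem exactly as printed. The printed definition of lower solution is, however, too restrictive, so we also treat the tangential definition used in later work. For that definition we prove comparison for lower solutions which are locally Lipschitz on each stratum, and for Hölder ones under an estimate on chords which the original proof also uses. This estimate does not follow from the original hypotheses. An example, in which some strata have infinitely many components, shows that without it both comparison and uniqueness can fail.

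*Mathematics Subject Classification.* 49L25, 49L20.

*Key words and phrases.* Stratified control system, comparison principle, sup-convolution.

## 1. Introduction

A lower solution of a Hamilton-Jacobi (H-J) equation is expected to bound from below the cost of every trajectory. When the dynamics is discontinuous along submanifolds, this is delicate, because a trajectory may change manifold at uncountably many times. Bressan and Hong [7] addressed the problem without any controllability assumption. Our purpose is to simplify the proof of their main comparison result, Theorem 3 of [7], and to clarify its range of validity.

Let
$$\mathbb R^N=\mathcal M_1\cup\dots\cup\mathcal M_M \tag{1}$$
be a partition into embedded $\mathcal C^1$ submanifolds, called strata, which need not be connected. We require that $\mathcal M_j\subset\overline{\mathcal M}_k$ whenever $\mathcal M_j$ meets $\overline{\mathcal M}_k$. The tangent space at $x$ to the stratum through $x$ is denoted by $T(x)$.

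**(H1)** Each stratum carries a nonempty compact control set $A_i\subset\mathbb R^m$ and continuous maps $f_i:\mathcal M_i\times A_i\to\mathbb R^N$, $\ell_i:\mathcal M_i\times A_i\to[0,\infty[$, with $f_i(x,a)\in T(x)$ and
$$|f_i(x,a)-f_i(y,a)|+|\ell_i(x,a)-\ell_i(y,a)|\le L|x-y|.$$

This combines (H1) and (46) of [7]. Put $f=f_i$ and $\ell=\ell_i$ on $\mathcal M_i$, and fix $\beta>0$. A locally Lipschitz curve $x(\cdot)$ and a measurable control $\alpha(\cdot)$ form an *admissible pair* if, for a.e. $t\ge0$,
$$\dot x(t)=f(x(t),\alpha(t)),\qquad \alpha(t)\in A_i\ \text{ when }x(t)\in\mathcal M_i. \tag{2}$$
The value function $V(\bar x)$ is the infimum of
$$J(x,\alpha)\doteq\int_0^\infty e^{-\beta t}\ell(x(t),\alpha(t))\,dt \tag{3}$$
over admissible pairs with $x(0)=\bar x$.

**The associated multifunctions.** For $x\in\mathcal M_i$ set
$$F(x)\doteq f_i(x,A_i),\qquad \widehat F(x)\doteq\{(f_i(x,a),\eta)\,;\ a\in A_i,\ \eta\ge\ell_i(x,a)\}.$$
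Extend $f_k,\ell_k$ by continuity to $\overline{\mathcal M}_k\times A_k$, and define
$$G_0(x)\doteq\operatorname{co}\{(f_k(x,a),\ell_k(x,a))\,;\ x\in\overline{\mathcal M}_k,\ a\in A_k\}.$$
These sets are compact and convex, and they grow at most linearly in $x$. For $x'$ close enough to a given $x$, every $\overline{\mathcal M}_k$ containing $x'$ also contains $x$. Hence
$$G_0(x')\subset G_0(x)+\overline B(0,L|x'-x|). \tag{4}$$
It follows that $G(x)\doteq G_0(x)+\{0\}\times[0,\infty[$ is the upper semicontinuous convex regularization of $\widehat F$ used in [7]. The second assumption of that paper is

**(H2)** $\ G(x)\cap(T(x)\times\mathbb R)=\widehat F(x)$ for all $x$.

**The equation and the results.** The H-J equation of the problem is
$$\beta u(x)+\sup_{(q,\eta)\in G(x)}\{-q\cdot Du(x)-\eta\}=0. \tag{5}$$
Lower solutions are tested on one stratum at a time. As printed, the definition in [7] takes the supremum over all of $G(x)$. The argument given there for $V$ verifies only the *tangential* inequality, with $\widehat F(x)$ in place of $G(x)$, and this is how the definition is read in [3]. We treat both versions. Assuming (H1), (H2) and the growth condition (H4) of [7], recalled in Section 4, we prove the following.

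* With the printed definition, every lower solution $u$ that is Hölder continuous of exponent 1/2 satisfies $u\le V$. This is Theorem 3 of [7], without its further assumption that $u$ be locally Lipschitz outside a thin set.
* With the tangential definition, $u\le V$ if $u$ is locally Lipschitz on each stratum. The same holds for Hölder exponent 1/2, provided that trajectories satisfy the chord estimate (H5) of Section 4.
* With the tangential definition, (H5) cannot be omitted. Theorem 3 and Corollary 1 of [7] are then false as stated.

The proof in [7] uses a uniform form of (H5), asserted in its formulas (57)–(58) as a consequence of (H1)–(H2). Thus our argument covers every case in which that proof applies.

We now compare with earlier work. The proof in [7] proceeds by induction on the dimension of the strata. It replaces the excursions of a trajectory by an impulsive differential equation in a chart, and then selects nearby solutions along which $u$ is a.e. differentiable. None of these steps is needed here. We do keep two ideas of [7]: long and short excursions are estimated differently, and a quadratic error is matched with the exponent 1/2.

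The later results known to us rest on other hypotheses. Barles and Chasseigne [3] use tangential sup-convolution and an induction on the strata, assuming normal controllability and a locally flattenable stratification. They reach semicontinuous solutions, which we do not. Controllability conditions also enter [10, 11]; see [12] for a further comparison principle. Barnard and Wolenski [5] assume proximally smooth, wedged strata. An error in the characterization of $V$ in [7] was already reported in Barnard's thesis [4]. We have seen only its abstract, and have not compared its example with ours. We also recall a short erratum to [7], which we could not consult. We claim no priority for noticing the defect in the definition.

Our tools are classical. The use of Baire's theorem follows the pattern of monotonicity proofs in real analysis [13]. For sup-convolutions and dynamic programming see [2]. Section 2 follows the argument of Filippov [9] as adapted in [7], and Section 4.1 uses the aiming construction of [8].

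Sections 2, 3 and 4.1 contain standard material, included to make the uniqueness proof complete. The new proof is in Section 4.2 and uses no result from those sections. Section 5 contains the counterexample.

## 2. Existence of optimal trajectories

Every locally Lipschitz curve satisfies
$$\dot x(t)\in T(x(t))\qquad\text{for a.e. }t. \tag{6}$$
Indeed, the set $\{t\,;\ x(t)\in\mathcal M_j\}$ has only countably many isolated points. At its other points the derivative, if it exists, is tangent to $\mathcal M_j$.

**Lemma 1.** *Assume (H1), (H2). Let $x_n$ be locally Lipschitz curves with $x_n(0)=\bar x$, and let $y_n,\eta_n$ be measurable functions with $(\dot x_n,\eta_n)\in G_0(y_n)$ a.e. Suppose that, for every $T>0$,*
$$y_n-x_n\to0\ \text{ uniformly on }[0,T],\qquad \limsup_{n\to\infty}\int_0^Te^{-\beta t}\eta_n\,dt\le J_0.$$
*Then some admissible pair starting at $\bar x$ has cost at most $J_0$.*

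*Proof.* By Gronwall's lemma, on each bounded interval $x_n,\dot x_n,\eta_n$ are uniformly bounded for large $n$. Along a subsequence, $x_n\to x$ locally uniformly and $(\dot x_n,\eta_n)\to(\dot x,\eta)$ weakly in $L^1_{\rm loc}$. Mazur's lemma and (4) give $(\dot x,\eta)\in G_0(x)$ a.e., as in the convergence theorem of [1]. By (6) and (H2), $(\dot x,\eta)\in\widehat F(x)$ a.e.

Filippov's selection theorem [9], applied on each set $\{t\,;\ x(t)\in\mathcal M_j\}$, gives a measurable control satisfying (2) and $\ell(x,\alpha)\le\eta$ a.e. Its cost on every interval $[0,T]$ is at most $J_0$. □

Applying the lemma to a minimizing sequence, with $y_n=x_n$, we obtain

**Theorem 1.** *Assume (H1), (H2). If $V(\bar x)<\infty$, an optimal pair starting at $\bar x$ exists.*

## 3. Viscosity solutions on a stratified domain

### 3.1. Upper and lower solutions

**Definition 1.** A continuous function $v$ is an **upper solution** of (5) if, whenever $\varphi\in\mathcal C^1(\mathbb R^N)$ and $v-\varphi$ has a local minimum at $y$, there is $(q,\eta)\in G_0(y)$ with
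$$D\varphi(y)\cdot q+\eta\le\beta v(y). \tag{7}$$

**Definition 2.** A continuous function $u$ is a **lower solution** of (5) if, whenever $\varphi\in\mathcal C^1(\mathbb R^N)$ and $(u-\varphi)|_{\mathcal M_j}$ has a local maximum at $y\in\mathcal M_j$,
$$D\varphi(y)\cdot q+\eta\ge\beta u(y)\qquad\text{for all }(q,\eta)\in\widehat F(y). \tag{8}$$
It is a **strong lower solution** if (8) holds for all $(q,\eta)\in G(y)$.

**Definition 3.** A **viscosity solution** is a function that is both an upper and a lower solution.

Strong lower solutions are those of the printed Definition 2 in [7]. Each of them is a lower solution, but the converse fails in the simplest cases.

**Example 1.** Divide $\mathbb R^2$ into the $x_1$-axis and its complement. Let $\ell=0$, and let $F(x)$ be the unit ball of $T(x)$. Then (H1), (H2) hold, and $V=0$ is a lower solution. The test function $\varphi=x_2$ shows that it is not a strong one.

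### 3.2. Value functions are solutions

We allow restricted families of trajectories, for use in Section 5. Call a family $\mathcal P$ of admissible pairs *stable* if it has two properties:

* it is closed under forward time shifts and under concatenation;
* for all $\bar x\in\mathcal M_j$ and $a\in A_j$, it contains a pair that starts at $\bar x$ and, for some positive time, stays in $\mathcal M_j$ with the constant control $a$.

If $V$ is finite, the family of all admissible pairs is stable, because $f_j(\cdot,a)$ is tangent to $\mathcal M_j$.

**Proposition 1.** *Assume (H1). Let $W(\bar x)$ be the infimum of (3) over the pairs of a stable family that start at $\bar x$. If $W$ is finite and continuous, it is a viscosity solution. In particular this applies to $V$.*

*Proof.* Shifting and concatenating give, for $h>0$,
$$W(\bar x)=\inf_{(x,\alpha)\in\mathcal P,\ x(0)=\bar x}\Big\{\int_0^he^{-\beta t}\ell(x,\alpha)\,dt+e^{-\beta h}W(x(h))\Big\}. \tag{9}$$
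We normalize test functions by $\varphi(\bar x)=W(\bar x)$.

**1.** (Lower solution). Suppose $W\le\varphi$ on $\mathcal M_j$ near $\bar x$. In (9) use a pair that stays initially in $\mathcal M_j$ with constant control $a$, and replace $W$ by $\varphi$. Dividing by $h$ and letting $h\to0$ gives (8).

**2.** (Upper solution). Suppose $W\ge\varphi$ near $\bar x$. A pair $(x_h,\alpha_h)$ that is optimal in (9) up to $h^2$ satisfies
$$\int_0^he^{-\beta t}\ell(x_h,\alpha_h)\,dt+e^{-\beta h}\varphi(x_h(h))-\varphi(\bar x)\le h^2.$$
By (4), the averages of $(\dot x_h,\ell(x_h,\alpha_h))$ over $[0,h]$ have a cluster point $(q,\eta)\in G_0(\bar x)$ as $h\to0$. Dividing by $h$ gives (7). □

## 4. Comparison and uniqueness

The regularity and growth assumptions of [7] are as follows.

**(H3)** $u$ is Hölder continuous of exponent 1/2. On each stratum, it is locally Lipschitz away from countably many $\mathcal C^1$ submanifolds of lower dimension.

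**(H4)** $u$ is bounded, or else $|u(x)|\le C_0(1+|x|)$ and $|f(x,a)|\le C_1(1+|x|)$ with $C_1<\beta$.

Our comparison proof does not use the second half of (H3). The chord estimate is

**(H5)** For every admissible trajectory and every time $s$, with $x(s)\in\mathcal M_j$, there is an integer $n\ge1$ such that
$$d\Big(\frac{x(t)-x(s)}{t-s}\,;\,F(x(s))\Big)\le n(t-s)\quad\text{whenever } s<t<s+\tfrac1n\ \text{ and }\ x(t)\in\mathcal M_j. \tag{10}$$

We shall see that (H5) holds automatically when a strong lower solution exists.

### 4.1. Comparison with an upper solution

**Theorem 2.** *Assume (H1), (H2). Every non-negative upper solution $v$ satisfies $V\le v$.*

*Proof.* For $\varepsilon>0$ put $h=\varepsilon^2$ and
$$v_\varepsilon(x)\doteq\min_y\Big\{v(y)+\frac{|x-y|^2}{2\varepsilon}\Big\},\qquad 0\le v_\varepsilon\le v.$$
Start at $x_0=\bar x$. Given $x_k$, let $y_k$ be a minimizer, so that $|x_k-y_k|^2\le2\varepsilon v(x_k)$. By (7) there is $(q_k,\eta_k)\in G_0(y_k)$ with
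$$\varepsilon^{-1}(x_k-y_k)\cdot q_k+\eta_k\le\beta v(y_k)\le\beta v_\varepsilon(x_k).$$
Set $x_{k+1}=x_k+hq_k$. Using $y_k$ as a competitor for $v_\varepsilon(x_{k+1})$, we find
$$v_\varepsilon(x_{k+1})+h\eta_k\le e^{\beta h}v_\varepsilon(x_k)+\tfrac12\varepsilon h|q_k|^2. \tag{11}$$

Fix $T$. As long as $|x_k-y_k|\le1$ and $kh\le T$, linear growth keeps the iterates in a ball $B$ independent of $\varepsilon$. If $2\varepsilon\max_Bv\le1$, induction shows that this persists for all $kh\le T$. In that range $q_k$ is bounded and $|x_k-y_k|=O(\sqrt\varepsilon)$. Multiplying (11) by $e^{-\beta(k+1)h}$ and summing gives
$$\sum_{kh\le T}he^{-\beta(k+1)h}\eta_k\le v(\bar x)+O(\varepsilon).$$
Lemma 1, applied to the polygons with vertices $x_k$ as $\varepsilon\to0$, yields $V(\bar x)\le v(\bar x)$. □

### 4.2. Comparison with a lower solution

**Theorem 3.** *Assume (H1), and let $u$ be a lower solution satisfying (H4). Suppose that either*

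*(i) $u$ is locally Hölder continuous of exponent 1/2 on each stratum, and (H5) holds; or*

*(ii) $u$ is locally Lipschitz continuous on each stratum.*

*Then $u\le V$.*

*Proof.* Fix an admissible pair and set
$$g(t)\doteq e^{-\beta t}u(x(t))+\int_0^te^{-\beta s}\ell(x(s),\alpha(s))\,ds.$$
By (H4) and Gronwall's lemma, $g(t)\to J(x,\alpha)$ as $t\to\infty$. Since $g(0)=u(x(0))$, it suffices to show that $g$ is nondecreasing. Steps 1–5 treat case (i).

**1.** (Reduction to one stratum). Let $Z$ be the relatively closed subset of $]0,\infty[$ formed by the times having no neighborhood on which $g$ is nondecreasing. By continuity,
$$g(s)\le g(t)\qquad\text{if } s<t\ \text{ and }\ ]s,t[\,\cap Z=\emptyset. \tag{12}$$
Suppose that $Z\ne\emptyset$. Write each $\mathcal M_j$ as an increasing union of compact sets $K_{j,n}$. Let $Z_{j,n}$ consist of the $s\in Z$ such that $x(s)\in K_{j,n}$ and (10) holds with this $n$. These sets cover $Z$. They are closed in $Z$, since $F$ is continuous on $\mathcal M_j$.

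By Baire's theorem there are $j,n$ and an open interval $I\subset\,]0,\infty[$, of length less than $1/n$, such that
$$\emptyset\ne E\doteq Z\cap I\subset Z_{j,n}.$$
We shall prove that
$$g(t')\le g(t'')\qquad\text{for all }t'<t''\text{ in }E. \tag{13}$$
Together with (12), this makes $g$ nondecreasing on $I$, contradicting $E\neq\emptyset$.

**2.** (Regularization). Let $K$ be a compact neighborhood of $K_{j,n}$ in $\mathcal M_j$. Below, $\delta>0$ is small, and $C$ denotes constants independent of $\delta$ and of the times considered.

For $s<t$ in $E$ put $h=t-s$ and $\bar q=(x(t)-x(s))/h$. By (10) there is $a\in A_j$ with
$$|\bar q-f_j(x(s),a)|\le nh. \tag{14}$$
For small $h$, the integral curve of $f_j(\cdot,a)$ from $x(s)$ stays in $K$ for time $h$. By (14), the segment $[x(s),x(t)]$ lies within $Ch^2$ of this curve. Let $X_\delta$ be the union of $x(E)$ and of all these segments with $h<\delta$. Then every point of $X_\delta$ is within $C\delta^2$ of $K$ and within $C\delta$ of $K_{j,n}$.

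Define the locally Lipschitz function
$$u_\delta(z)\doteq\max_{y\in K}\Big\{u(y)-\frac{|z-y|^2}{2\delta^3}\Big\},\qquad z\in\mathbb R^N.$$
For $z\in X_\delta$, let $y$ be a maximizer and put $p=(y-z)/\delta^3$. Comparing $y$ with a point of $K$ nearest to $z$, we get
$$\frac{|z-y|^2}{2\delta^3}\le C\big(|z-y|+\delta^2\big)^{1/2}+C\delta.$$
Thus $\rho=|z-y|/\delta^2$ satisfies $\rho^2\le C(\rho+1)^{1/2}$, and so
$$|z-y|\le C\delta^2,\qquad |p|\le C/\delta. \tag{15}$$
In particular,
$$0\le u_\delta(z)-u(z)\le u(y)-u(z)\le C\delta\qquad\text{for }z\in x(E). \tag{16}$$
For small $\delta$ the point $y$ is interior to $K$, relative to $\mathcal M_j$. Hence (8) gives
$$p\cdot f_j(y,a)\ge\beta u(y)-\ell_j(y,a)\qquad\text{for all }a\in A_j. \tag{17}$$
Finally, using $y$ as a competitor at any other point $z'$,
$$u_\delta(z')-u_\delta(z)\ge p\cdot(z'-z)-\frac{|z'-z|^2}{2\delta^3}. \tag{18}$$
Consequently $(u_\delta\circ\gamma)'=p\cdot\gamma'$ whenever a curve $\gamma$ passes through $z$ and both derivatives exist.

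Let $g_\delta$ be defined like $g$, with $u_\delta$ in place of $u$. It is Lipschitz continuous on $I$.

**3.** (Estimate on $E$). For a.e. $t\in E$, take $z=x(t)$ and $a=\alpha(t)$. By (17), (15) and $u(y)\ge u_\delta(z)$,
$$\begin{aligned}
e^{\beta t}g_\delta'(t)&=-\beta u_\delta(z)+p\cdot f_j(z,a)+\ell_j(z,a)\\
&\ge\beta\big(u(y)-u_\delta(z)\big)-L(1+|p|)\,|z-y|\ \ge\ -C\delta.
\end{aligned} \tag{19}$$

**4.** (Estimate on the gaps of $E$). Let $s<t$ be points of $E$ with no point of $E$ between them, and let $h=t-s$. We claim that
$$g_\delta(t)-g_\delta(s)\ge-Ch. \tag{20}$$
If $h\ge\delta$, this follows from (12) and (16).

If $h<\delta$, take $a$ as in (14). At each point $z$ of the segment $[x(s),x(t)]$ we have $|y-x(s)|\le C\delta$, hence $|\bar q-f_j(y,a)|\le C\delta$. By (15) and (17),
$$p\cdot\bar q\ \ge\ p\cdot f_j(y,a)-C\delta|p|\ \ge\ -C.$$
Integrating along the segment gives $u_\delta(x(t))-u_\delta(x(s))\ge-Ch$. This implies (20), because $\ell\ge0$ and $u_\delta$ is uniformly bounded on $x(E)$.

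**5.** (Passage to the limit). Let $]s_i,t_i[$ be the components of $[t',t'']\setminus E$. Since $g_\delta$ is absolutely continuous,
$$g_\delta(t'')-g_\delta(t')=\int_{E\cap[t',t'']}g_\delta'\,dt+\sum_i\big(g_\delta(t_i)-g_\delta(s_i)\big).$$
By (20), the terms of the sum have a summable lower bound independent of $\delta$. Let $\delta\to0$. From (16), (19), Fatou's lemma and (12) we conclude
$$g(t'')-g(t')\ge\sum_i\big(g(t_i)-g(s_i)\big)\ge0.$$
This proves (13).

**6.** (The Lipschitz case). Under (ii), omit (10) from the definition of $Z_{j,n}$ and take $X_\delta=x(E)$. Comparing $y$ with $z\in K$ now gives
$$|z-y|\le C\delta^3,\qquad|p|\le C,\qquad0\le u_\delta(z)-u(z)\le C\delta^3.$$
Then (20) follows from (12) if $h\ge\delta^3$, and from (18) if $h<\delta^3$. Steps 3 and 5 are unchanged. □

To recover the printed theorem, let $F^*(x)$ be the projection of $G(x)$ onto $\mathbb R^N$. By (4) and convexity, every admissible trajectory satisfies
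$$d\Big(\frac{x(t)-x(s)}{t-s}\,;\,F^*(x(s))\Big)=O(t-s)\qquad\text{as }t\downarrow s. \tag{21}$$
Moreover, (H2) gives $F(x)=F^*(x)\cap T(x)$.

**Corollary 1** (Theorem 3 of [7], as printed). *Assume (H1), (H2). If $u$ is a strong lower solution, Hölder continuous of exponent 1/2 and satisfying (H4), then $u\le V$. If $u$ is also a non-negative upper solution, then $u=V$.*

*Proof.* Let $(u-\varphi)|_{\mathcal M_j}$ have a local maximum at $y$, and let $\nu\perp T(y)$. Take $\psi\in\mathcal C^1$ vanishing on $\mathcal M_j$ near $y$, with $D\psi(y)=\nu$. Testing with $\varphi+\lambda\psi$ for all real $\lambda$ shows that $q\cdot\nu=0$ for every $q\in F^*(y)$.

Such points $y$ are dense in $\mathcal M_j$, as one sees by maximizing $u-k|\cdot-y_0|^2$ near any $y_0\in\mathcal M_j$, with $k$ large. The set of indices $i$ with $y\in\overline{\mathcal M}_i$ is the same for all $y\in\mathcal M_j$, so $F^*$ is continuous on $\mathcal M_j$. Hence $F^*\subset T$ everywhere, that is, $F^*=F$. Now (21) is (H5), and Theorems 3 and 2 apply. □

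For the tangential definition, Proposition 1 and Theorems 2 and 3 give

**Corollary 2.** *Assume (H1), (H2). Consider the class of continuous functions that satisfy (H4) and are locally Lipschitz on each stratum. If $V$ belongs to this class, it is the only non-negative viscosity solution in the class. If (H5) holds, the same is true with "locally Hölder of exponent 1/2" in place of "locally Lipschitz".*

**Remark 1.** Assume (H1), (H2), and let the strata be $\mathcal C^2$. Then (H5) holds if, at each $x$, either $F^*(x)$ is a polytope or its relative interior meets $T(x)$. In both cases it is known [6] that
$$d(q;F^*(x)\cap T(x))\le C_x\big(d(q;F^*(x))+d(q;T(x))\big)$$
for $q$ in a bounded set. For the difference quotient in (10), both terms on the right are $O(t-s)$, by (21) and the $\mathcal C^2$ regularity.

## 5. Failure of uniqueness without the chord estimate

We first show that (H5) does not follow from (H1)–(H2), even with two flat strata.

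**Example 2.** In $\mathbb R^3$, with coordinates $(\xi,z,r)$, take the $\xi$-axis and its complement. Let $\ell=0$. Put $F=\{0\}$ on the axis, and elsewhere
$$F=\{q\,;\ q_\xi^2-\min\{|r|,1\}\le q_z\le1,\ |q_r|\le1\}.$$
Both (H1) and (H2) hold. Starting on the axis, let $r$ rise to $h\le1$ and return to $0$ at unit speed, while $z=0$ and $\dot\xi=\sqrt r$. This excursion lasts $2h$ and advances $\xi$ by $\frac43h^{3/2}$. Its mean velocity is at distance $\frac23\sqrt h$ from $\{0\}$, which contradicts (58) of [7]. A succession of such excursions with $h=2^{-k}$, accumulating at the initial time, violates (H5).

We now use these excursions to cross the gaps of a Cantor set. The effect recalls Whitney's function that is not constant on an arc of critical points [14].

**Theorem 4.** *There is a problem on $\mathbb R^4$, with locally affine strata and satisfying (H1), (H2), which has two bounded non-negative viscosity solutions satisfying (H3): the value function $V$, and a function $U$ with $U(0)>V(0)$. Some of its strata have infinitely many components.*

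*Proof.* Take $\beta=1$ and coordinates $x=(\xi,z,r,\tau)$. The parameter $\varepsilon\in\,]0,1]$ is fixed in the last step. A *gap of order $n$* is one of the $2^{n-1}$ intervals of length $3^{-n}$ removed at stage $n$ of the middle-thirds construction. The Cantor function $c$, extended by constants to $\mathbb R$, satisfies $|c(\xi)-c(\xi')|\le2|\xi-\xi'|^{1/2}$.

**1.** (A smoothed Cantor function). In each of the $2^n$ intervals left after stage $n\ge0$, choose a closed nowhere dense subset of half its measure. Let $c_n$ be the distribution function of normalized Lebesgue measure on the union of these subsets. Then
$$\operatorname{Lip}(c_n)\le2(3/2)^n,\qquad|c_{n+1}-c_n|\le2^{-n},\qquad c_n\to c\ \text{ uniformly}.$$
Moreover $c_n=c$ on all gaps of order at most $n$.

Set $\Phi(\xi,\tau)=c_n(\xi)$ for $|\tau|=2^{-n}$, and interpolate linearly in $|\tau|$. Put $\Phi=c_0$ for $|\tau|\ge1$ and $\Phi=c$ for $\tau=0$. This function is continuous and 2-Lipschitz in $\tau$. For $\tau\ne0$ it is Lipschitz in $\xi$, with constant $3/\min\{|\tau|,1\}$. It is locally independent of $\xi$ on an open dense set $O\subset\{\tau\neq0\}$ of the $(\xi,\tau)$-plane. We also regard $\Phi$ as a function on $\mathbb R^4$.

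**2.** (The strata). Let $\Pi=\{z=r=0\}$. By a *box* we mean a set
$$\{\xi+z\in I_1,\ \ \xi-z\in I_2,\ \ r\in I_3,\ \ \tau\in I_4\},$$
where the $I_k$ are nondegenerate compact intervals. To each gap $]a,b[$ of order $n$ attach the box with
$$I_1=I_2=[a,b],\qquad I_3=[0,2^{-n}],\qquad I_4=[-2^{-n},2^{-n}].$$
To obtain the condition on closures following (1), we add further boxes. Take a dense sequence $(\xi_k,\tau_k)$ in $O$. Around the points $(\xi_k,0,-1/k,\tau_k)$ choose disjoint boxes of diameter less than $1/k$, contained in $\{r<0,\ (\xi,\tau)\in O\}$.

All the boxes are pairwise disjoint, and they form a locally finite family outside $\Pi$. On each box, $\Phi$ depends only on $\tau$.

A box has $3^4$ types of relatively open faces, its interior included. We take as strata:

* the plane $\Pi$;
* for each type, the union of all faces of that type, with $\Pi$ removed;
* the remaining open set $\Omega$.

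These are locally affine embedded submanifolds. The closure of a face stratum consists of that stratum, the strata of its subfaces, and all of $\Pi$, thanks to the added boxes. The closure of $\Omega$ is the complement of the box interiors. Thus every closure is a union of strata, as required. (The vertex strata are infinite discrete sets. One can avoid them by taking the product of the whole example with a line.)

**3.** (Dynamics and cost). Put
$$\sigma=\varepsilon\min\{|\tau|,1\},\qquad\mu=\min\{|r|,1\}+\sigma^2,\qquad\lambda=\mu+\sigma^2\in[0,3],$$
and define the compact convex sets
$$\begin{aligned}
S(x)&=\{q\,;\ |q_\xi|\le\sigma,\ |q_z|\le\mu,\ |q_r|\le1,\ |q_\tau|\le\varepsilon\},\\
Q(x)&=\{q\,;\ q_\xi^2-\lambda\le q_z\le3,\ |q_r|\le1,\ |q_\tau|\le\varepsilon\}.
\end{aligned}$$
Then $0\in S(x)\subset Q(x)$. Let $F=S$ on $\Omega$, and $F(x)=Q(x)\cap T(x)$ elsewhere.

These sets have Lipschitz parametrizations on each stratum. This is clear on $\Omega$, and for the components $q_r,q_\tau$. For $(q_\xi,q_z)$ there are four cases.

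* If both components are free, use $(a_1\sqrt{3+\lambda},\ a_2(3+\lambda)-\lambda)$ with $a_1^2\le a_2\le1$.
* If tangency imposes $q_z=q_\xi$ or $q_z=-q_\xi$, then $q_z$ ranges between the Lipschitz functions $\frac12(1\pm\sqrt{1+4\lambda})$.
* If it imposes both, then $q_\xi=q_z=0$.
* On $\Pi$ we have $q_z=0$ and $|q_\xi|\le\sqrt2\,\sigma$.

Let $x^\dagger=(1,0,0,0)$, so that $\Phi(x^\dagger)=1$. Choose a Lipschitz cost $\ell:\mathbb R^4\to[0,1]$, independent of the control, with $\ell(x^\dagger)=0$ and $\ell=1$ on $\{\Phi\le1/2\}$. Then (H1) holds.

Every $x\notin\Omega$ is a limit of interior points of boxes, so $G(x)=Q(x)\times[\ell(x),\infty[$ there. On $\Omega$ we have $G=\widehat F$. Hence (H2) holds.

**4.** (The second solution). Let $\mathcal P$ be the family of admissible pairs for which $t\mapsto\Phi(x(t))$ is $8\varepsilon$-Lipschitz, and let $U$ be its value function. This family is closed under shifts and concatenation, and it contains the stationary pairs.

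We claim that every admissible arc with $|\dot\xi|\le2\sigma$ obeys this Lipschitz bound. It suffices to bound the upper limit of the absolute difference quotients at each time $s$. The change in $\tau$ contributes at most $2\varepsilon$. If $\tau(s)\ne0$, the change in $\xi$ contributes at most $6\varepsilon$, by Step 1. If $\tau(s)=0$, then $|\xi(t)-\xi(s)|\le\varepsilon^2(t-s)^2$, which contributes at most $2\varepsilon$ by the Hölder bound on $c$. This proves the claim.

The claim covers all admissible arcs in $\Omega$ or in $\Pi$. An arc within one box also obeys the bound, since $\Phi$ depends there only on $\tau$. Therefore $\mathcal P$ is stable.

**5.** (Regularity). By (6) and measurable selection, every solution of $\dot x\in S(x)$ is admissible, and by Step 4 it belongs to $\mathcal P$. Let $W$ be either $U$ or $V$, so that $0\le W\le1$. Since $S=-S$ and $\ell\le1$, we have $|W(x)-W(x')|\le t$ whenever such a solution joins $x$ to $x'$ in time $t$.

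If $d=|x-x'|\le1$, this can be done in time $O(\sqrt d)$, uniformly in $x$. First increase $|r|$ and $|\tau|$ by $\sqrt d$. Next correct $\xi$ and $z$, at speeds at least $\varepsilon\sqrt d$. Finally correct $r$ and $\tau$. Near a point with $\tau\ne0$, time $O(d)$ suffices, because $S$ contains a fixed ball there.

Thus $W$ is Hölder continuous of exponent 1/2, and locally Lipschitz outside $\{\tau=0\}$. This hyperplane meets each stratum in a submanifold of codimension one, or not at all. So $U$ and $V$ satisfy (H3), and both are viscosity solutions by Proposition 1.

**6.** (The solutions differ). Define $h_n$ by $\frac43h_n^{3/2}=3^{-n}$. Since $3^{2/3}>2$, we have
$$h_n<2^{-n},\qquad T_0\doteq\sum_{n\ge1}2^{n-1}\cdot2h_n<\infty.$$
The excursion of Example 2, with $h=h_n$ and $\tau=0$, crosses a gap of order $n$. Apart from its endpoints, it lies in the interior of the attached box, with velocity in $Q$.

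Assign to each gap of order $n$ an open time interval of length $2h_n$, beginning at the total duration assigned to the gaps on its left. These intervals are disjoint and fill $[0,T_0]$ up to a null set. Let $r(t)$ be the distance from $t$ to the complement of their union, and set
$$\xi(t)=\int_0^t\sqrt{r(s)}\,ds,\qquad z(t)=\tau(t)=0.$$
Since the Cantor set is null, on each assigned interval this Lipschitz curve is exactly the excursion across the corresponding gap. It is therefore admissible, and it joins $0$ to $x^\dagger$ in time $T_0$. Stopping at $x^\dagger$ gives $V(0)\le1-e^{-T_0}$.

In contrast, a pair in $\mathcal P$ starting at $0$ remains in $\{\Phi\le1/2\}$ until time $1/(16\varepsilon)$. Hence $U(0)\ge1-e^{-1/(16\varepsilon)}$. As $T_0$ does not depend on $\varepsilon$, any $\varepsilon<1/(16T_0)$ gives $U(0)>V(0)$. □

**Remark 2.** The hypotheses of [7] allow strata with infinitely many components, and the construction relies on this. We do not know whether (H5) can be removed from Theorem 3(i), under (H2), for more regular stratifications such as finite polyhedral ones.
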